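# On Exact Value Representation with Single-bit Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Catt, Hutter and Veness showed that one bit of reward per step represents the value function exactly, provided that the environment and the policy both ignore past rewards. Their proof builds the value function into the binary environment and verifies the construction by backward induction. In this paper we prove the theorem by one application of the distributive law, with no auxiliary lemma, Bellman equation or induction on the horizon. The proof also shows that a single binary environment serves all such policies, all discount functions and all horizons, finite or infinite.

**Keywords:** reward binarisation, value function, general reinforcement learning, semimeasure, randomised rounding

## 1. Introduction

A reward $r\in[0,1]$ can be turned into a bit by tossing a coin that shows 1 with probability $r$. This changes neither the probability of the accompanying observation nor the mean reward. When past rewards have no influence on the future, the value function depends on the environment through these two quantities alone. We show that this remark, written as one formula, proves the main result of Catt, Hutter and Veness [CHV22, Theorem 7].

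The ingredients are known. That the values of a Markov Decision Process (MDP) depend on rewards only through their means is textbook material [Put94]. Agrawal and Goyal [AG12] used the coin toss to reduce bounded bandits to Bernoulli bandits, and Russo [Rus26, Section 7.1] applies it to terminal returns. Expected rewards are compared one time step at a time in [MPC26, Proposition 2], where rewards are replaced by posterior means. The coin toss also appears in [CHV22, Definition 1], but for the representation theorem that paper switches to a second, value-dependent construction. Our contribution is to show that the switch, and the induction that comes with it, can be dropped. Table 1 compares our proof with that of [CHV22], the only earlier proof of the history based theorem that we know.

| | Proof in [CHV22] | Proof in Section 4.1 |
|---|---|---|
| Construction uses | environment, policy, discount, horizon | environment |
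| Auxiliary lemmas | one | none |
| Argument | induction, with five equalities in the base case and nine in the step | one factorisation |
| Horizons treated | finite | finite or infinite |

*Table 1: The two proofs of exact representation*

The value-dependent construction is printed with a normalisation slip, and once normalised it is exactly the coin toss. So that nothing rests on this reading, Section 4.2 also establishes the identity for the weights as printed.

## 2. Background

We follow the notation of [CHV22], and assume none of its results.

**Setup.** The sets $\mathcal A$ of actions, $\mathcal O$ of observations and $\mathcal R$ of rewards are finite, with $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$. A history is a string $h_{<t}=a_1o_1r_1\dots a_{t-1}o_{t-1}r_{t-1}$. Deleting its rewards leaves
$$x_{<t}:=a_1o_1\dots a_{t-1}o_{t-1}.$$
We write $h_{t:i}$ and $x_{t:i}$ for the segments covering steps $t$ to $i$. A policy $\pi$ assigns a distribution $\pi(\cdot|h)$ on $\mathcal A$ to each history $h$. An environment $\mu$ assigns numbers $\mu(or|ha)\ge0$ with $\sum_{o,r}\mu(or|ha)\le1$. Thus semimeasures are allowed, and no computability assumption is made.

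**Value Functions.** For a discount function $\gamma(i)\ge0$ and a horizon $m\in\mathbb N\cup\{\infty\}$, the value is given by
$$
\begin{aligned}
V^{\pi,m}_\mu(h_{<t})&:=\sum_{i=t}^m\gamma(i)\,\mathbb E^\pi_\mu[r_i|h_{<t}],\\
\mathbb E^\pi_\mu[r_i|h_{<t}]&:=\sum_{h_{t:i}}r_i\prod_{k=t}^i\pi(a_k|h_{<k})\,\mu(o_kr_k|h_{<k}a_k).
\end{aligned}\tag{1}
$$
All terms are nonnegative, so the value exists in $[0,\infty]$. Missing probability mass ends the interaction and earns no further reward, as in the Bellman equations of [CHV22].

## 3. Single-bit Formulation

We first recall the hypotheses of the theorem and then define the binary environment.

**Definition 1 (Ignoring past rewards [CHV22])** *The class $\mathcal M^*$ consists of the environments for which $\mu(or|h_{<t}a)$ depends on $h_{<t}$ only through $x_{<t}$. A policy is reward history independent if the same is true of $\pi(a|h_{<t})$. We then write $\mu(or|x_{<t}a)$ and $\pi(a|x_{<t})$.*

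A history binarising function $\langle\cdot\rangle$ is any map that replaces the rewards of a history by bits and keeps its actions and observations.

**Definition 2 (Single-bit environment [CHV22, Definition 1])** *For an environment $\mu$, put*
$$\overline\mu(o1|ha):=\sum_{r}r\,\mu(or|ha),\qquad \overline\mu(o0|ha):=\sum_{r}(1-r)\,\mu(or|ha),$$
*and give all other rewards probability zero.*

These numbers are nonnegative and satisfy
$$\sum_r\overline\mu(or|ha)=\sum_r\mu(or|ha),\qquad \sum_r r\,\overline\mu(or|ha)=\sum_r r\,\mu(or|ha).\tag{2}$$
So $\overline\mu$ is an environment, and by its definition it ignores past rewards whenever $\mu$ does.

## 4. Value Function Results

In this section we prove the representation theorem and then relate it to the value-dependent construction.

### 4.1 Exact representation

**Theorem 3** *Let $\mu\in\mathcal M^*$ and let $\pi$ be reward history independent. For every discount function, horizon $m\le\infty$, history $h_{<t}$ and history binarising function $\langle\cdot\rangle$,*
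$$V^{\pi,m}_{\overline\mu}(\langle h_{<t}\rangle)=V^{\pi,m}_\mu(h_{<t}).$$

**Proof** Fix $i\ge t$. As $\pi$ and $\mu$ ignore past rewards, each of $r_t,\dots,r_i$ occurs in just one factor of the product in (1). We can therefore sum over them separately:
$$
\mathbb E^\pi_\mu[r_i|h_{<t}]=\sum_{x_{t:i}}\Big[\sum_r r\,\mu(o_ir|x_{<i}a_i)\Big]\prod_{k=t}^{i-1}\Big[\sum_r\mu(o_kr|x_{<k}a_k)\Big]\prod_{k=t}^i\pi(a_k|x_{<k}).\tag{3}
$$
The same formula holds for $\overline\mu\in\mathcal M^*$. Replacing $h_{<t}$ by $\langle h_{<t}\rangle$ does not change $x_{<t}$, and by (2), replacing $\mu$ by $\overline\mu$ does not change any bracket. Hence $\mathbb E^\pi_{\overline\mu}[r_i|\langle h_{<t}\rangle]=\mathbb E^\pi_\mu[r_i|h_{<t}]$. Multiply by $\gamma(i)$ and sum over $i$. ■

### 4.2 The case of the value-dependent construction

The proof above is complete. This subsection only reconciles its statement with the wording of [CHV22].

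Take $\mu$ and $\pi$ as in Theorem 3. As in the original proof, let $m$ be finite and discount geometrically from the current step, so that the weight $\gamma(i)$ in (1) is $\gamma^{i-t}$. Write $V:=V^{\pi,m}_\mu$. By (3), $V(haor)$ does not depend on $r$, and we denote it by $V(hao)$. The weights printed in [CHV22, Definition 6] are
$$
\begin{aligned}
\widetilde\mu(o1|ha)&:=\sum_r\mu(or|ha)\big(r+\gamma V(haor)\big)-\gamma V(hao),\\
\widetilde\mu(o0|ha)&:=1-\widetilde\mu(o1|ha).
\end{aligned}\tag{4}
$$
Their total mass is $|\mathcal O|$, so they do not define an environment when there is more than one observation. There are two ways to read them.

**Normalised reading.** The second line of (4) is the right normalisation for the law of the bit *given the observation*. Accordingly, keep the observation probabilities of $\mu$ and condition on $o$ throughout (4). For each $o$ of positive probability the value terms cancel, and the bit is 1 with probability
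$$\sum_r\mu(r|hao)\big(r+\gamma V(hao)\big)-\gamma V(hao)=\sum_r r\,\mu(r|hao).$$
This is Definition 2, so Theorem 3 is the theorem of [CHV22].

**Literal reading.** One can instead insert the possibly negative weights (4) into (1) as they stand. This amounts to defining their value by the Bellman recursion, which is how the original proof treats them. The resulting algebraic identity also holds.

**Proposition 4** *In the setting of this subsection, $V^{\pi,m}_{\widetilde\mu}(\langle h_{<t}\rangle)=V^{\pi,m}_\mu(h_{<t})$ for every $h_{<t}$ and every $\langle\cdot\rangle$.*

Proof idea: the value terms in (4) telescope, as in potential-based shaping [NHR99]. Appendix A.1 gives the proof. Appendix A.2 shows that the literal reading, unlike Theorem 3, can fail at $m=\infty$.

## 5. Discussion and Future work

Since $\overline\mu$ does not depend on the policy, $\mu$ and $\overline\mu$ rank all reward history independent policies in the same order. Such a comparison needs one binary environment for all the policies at once, and (4) as printed does not supply one.

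The proof uses only (2) and the fact that past rewards are ignored. It therefore applies to any two environments in $\mathcal M^*$ that share their observation probabilities and mean rewards. It also covers the iterative value function for semimeasures (see [LH15]), which counts a reward only if the interaction survives to step $m$. The products in (1) then run to $m$, and the additional brackets in (3) are preserved by the first identity in (2).

Outside $\mathcal M^*$ a reward can occur in several factors of (1), and exact representation is impossible in general [CHV22, Theorem 4]. A natural next step is to find the smallest achievable error when the dependence on past rewards is weak.

## 6. Conclusion

When past rewards are ignored, each expected reward is a sum of products of action probabilities, observation probabilities and one mean reward. Rounding rewards by a coin toss preserves all of these, and hence the value function.

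## Appendix A.

### A.1 Proof of Proposition 4

**Proof** Both sides vanish if $t>m$, so let $n:=m-t+1\ge1$. For a function $f$ on histories, put
$$(Kf)(h):=\gamma\sum_{a,o}\sum_{b\in\{0,1\}}\pi(a|h)\,\widetilde\mu(ob|ha)\,f(haob),\qquad u(h):=\sum_{a,o}\pi(a|h)\,\widetilde\mu(o1|ha).$$
As $V$ ignores rewards, the second line of (4) gives $(KV)(h)=\gamma\sum_{a,o}\pi(a|h)V(hao)$.

Let $h$ have fewer than $m$ steps. Multiply the first line of (4) by $\pi(a|h)$ and sum over $a$ and $o$. The first term on the right becomes $V(h)$, as one sees by splitting off the first step in (1). Thus $u(h)=V(h)-(KV)(h)$. By (1), on histories of $t-1$ steps,
$$V^{\pi,m}_{\widetilde\mu}=\sum_{j=0}^{n-1}K^ju=V-K^nV=V,$$
where the last equality holds because $V$ vanishes on histories of $m$ steps. Finally, $V(\langle h_{<t}\rangle)=V(h_{<t})$ by (3). ■

### A.2 On the literal reading at infinite horizon

Let $m=\infty$ and $0\le\gamma<1$. The calculation above shows that the first $n$ terms of the series for $V^{\pi,\infty}_{\widetilde\mu}$ sum to $V-K^nV$. If $f$ ignores rewards then so does $Kf$, and $\sup|Kf|\le\gamma|\mathcal O|\sup|f|$. Since $V$ is bounded, Proposition 4 extends to $m=\infty$ when $\gamma|\mathcal O|<1$. This includes every case in which (4) defines an environment, as that forces $|\mathcal O|=1$.

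Without such a restriction the literal identity is false. Take two equally likely observations, constant reward 1 and $\gamma=\frac12$. Then $V\equiv2$, whereas $\widetilde\mu(o1|ha)=\frac12(1+1)-1=0$ and so $V^{\pi,\infty}_{\widetilde\mu}\equiv0$.
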